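# Dependence on the Starting Point in a Relaxed Extragradient-Like Method: A Sharp Threshold for Constant Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Petruşel proved weak convergence of a relaxed extragradient-like method with summable coefficients $\alpha_n$. The limit solves a general system of generalized mixed equilibria and is a fixed point of a $k$-strict pseudocontraction on a bounded closed convex subset of a Hilbert space. We determine how far their theorem can be strengthened to a stability theorem. For constant weights and positive nonincreasing $\alpha_n$, the limit is a Lipschitz function of the starting point for all admissible data if and only if $k\le k_*$, where $k_*<\frac12$ is explicit. If $k>k_*$ and $\alpha_n=(n+1)^{-p}$, $p>1$, the optimal modulus of continuity has order $(\log(1/h))^{1/2-p}$ and is attained in $\mathbf R^4$. For the same parameters, there is an example in $\mathbf R^{10}$ whose limit is Hölder continuous at no point of a nonempty open set. For geometric $\alpha_n$ we find the optimal Hölder exponent.

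2020 *Mathematics Subject Classification*: 47J25, 47H09, 49J40, 65K15.

*Key words and phrases*: Strict pseudocontraction, Generalized mixed equilibria, Relaxed extragradient-like method, Stability, Modulus of continuity.

## 1. Introduction

Throughout, $C$ is a nonempty bounded closed convex set in a real Hilbert space $H$. A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C,$$
and $S:C\to C$ is a *$k$-strict pseudocontraction* if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.$$
We fix $\alpha,\beta>0$, $\lambda\in(0,2\alpha)$, $\mu\in(0,2\beta)$ and $k\in(0,1)$.

Let $A,B:C\to H$ be inverse strongly monotone with constants $\alpha,\beta$, and let $\phi,\psi:C\to\mathbf R$ be convex and lower semicontinuous. Let $F,G:C\times C\to\mathbf R$ be monotone bifunctions that vanish on the diagonal, are weakly upper semicontinuous in the first variable, and are convex and lower semicontinuous in the second. The general system of generalized mixed equilibria [1] asks for $(\bar x,\bar y)\in C\times C$ with
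$$\begin{cases}F(\bar x,x)+\phi(x)-\phi(\bar x)+\langle A\bar y+\frac1\lambda(\bar x-\bar y),x-\bar x\rangle\ge0,&\forall x\in C,\\ G(\bar y,y)+\psi(y)-\psi(\bar y)+\langle B\bar x+\frac1\mu(\bar y-\bar x),y-\bar y\rangle\ge0,&\forall y\in C.\end{cases}\tag{1.1}$$
We write $\Xi$ for the set of first components of its solutions. The case $\phi=\psi=0$ is due to Ceng and Yao [2]. If also $F=G=0$, one obtains the system of variational inequalities of Ceng, Wang and Yao [3].

Suppose further that $S$ is a $k$-strict pseudocontraction with $\mathrm{Fix}(S)\cap\Xi\ne\emptyset$ and that $Q:C\to H$ is $\rho$-Lipschitz. We call such a collection $(H,C,F,G,\phi,\psi,A,B,S,Q)$ *admissible data*. Building on work of Yao, Liou and Kang [4], Ceng and Petruşel studied the iteration
$$\begin{cases}z_n=T_\mu^{(G,\psi)}(x_n-\mu Bx_n),\\ y_n=T_\lambda^{(F,\phi)}[\alpha_nQx_n+(1-\alpha_n)(z_n-\lambda Az_n)],\\ x_{n+1}=\beta_nx_n+\gamma_nT_\lambda^{(F,\phi)}(z_n-\lambda Az_n)+\delta_nSy_n,\end{cases}\tag{1.2}$$
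whose resolvents are recalled in Lemma 2.1. We call $\beta_n,\gamma_n,\delta_n$ the *weights*. We always assume that the four sequences lie in $[0,1]$ and satisfy:

- (C1) $\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)k\le\gamma_n$;
- (C2) $\sum_n\alpha_n<\infty$;
- (C3) $\inf_n\beta_n>0$ and $\inf_n\delta_n>0$;
- (C4) $\gamma_{n+1}/(1-\beta_{n+1})-\gamma_n/(1-\beta_n)\to0$.

In [1], the bounds in (C3) are required only for large $n$.

**Theorem 1.1** ([1, Theorem 3.1]). *For admissible data and any $x_0\in C$, the sequence $\{x_n\}$ in (1.2) converges weakly to a point $R(x_0)\in\mathrm{Fix}(S)\cap\Xi$.*

We study the regularity of the limit map $R$. If $\alpha_n\equiv0$, every step is nonexpansive, and so is $R$. Convergence of nonexpansive iterations survives summable errors [6, 7]. Comparison with the unperturbed iteration from step $N$ onward gives
$$\|R(x)-R(x')\|\le K\Big(3^N\|x-x'\|+\sum_{n\ge N}\alpha_n\Big).$$
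For $\alpha_n=(n+1)^{-p}$, this is a modulus of continuity of order $(\log(1/h))^{1-p}$.

The closest negative results that we know concern methods with momentum. Attia and Koren [8] showed that Nesterov's method can amplify a change of the starting point exponentially. Bolte, Pauwels and Vaiter [9] showed that derivatives of convergent heavy-ball iterations can diverge. We know of no earlier lower bound on the modulus of continuity of $R$.

Since $Q$ is Lipschitz and $\sum\alpha_n<\infty$, one might expect $R$ to be Lipschitz. However, (1.2) evaluates one resolvent at two nearby points, and its derivatives there need not be close. The effect of this is governed by the numbers
$$\sigma=1+\frac{\lambda}{2\alpha-\lambda}+\frac{\mu}{2\beta-\mu},\qquad g_n=\Big(\frac1{\beta_n}+\frac{\sigma}{1-\beta_n}\Big)^{-1},\qquad k_n=\Big(2+\frac{2\delta_n}{\gamma_n+2g_n}\Big)^{-1}.\tag{1.3}$$
For constant weights we write $k_*$ for $k_n$. For $\ell\ge1$, put
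$$\omega_\ell(h)=\Big(h^2+\sum_{n=0}^\infty\min\{\ell^nh,\alpha_n\}^2\Big)^{1/2}.\tag{1.4}$$

In Section 3 we prove that $R$ is Lipschitz if $k\le k_n$ for all $n$, and that it always has modulus $O(\omega_\ell)$ for a specified $\ell\le3$. Thus the tail of $\{\alpha_n\}$ enters through its $\ell^2$ norm.

In Section 4 we show that the threshold and the modulus are sharp for constant weights and positive nonincreasing $\alpha_n$, the latter up to an arbitrarily small change of $\ell$. For instance, let $\lambda=\alpha$, $\mu=\beta$, and let all weights be $\frac13$. Then Theorem 1.1 applies for $k\le\frac12$, whereas Lipschitz dependence is guaranteed exactly for $k\le\frac9{28}$. If $k\ge\frac12$, no weights satisfying (C1), (C3) and (C4), even variable ones, guarantee it for such $\alpha_n$.

The sharp examples use nonzero bifunctions. For particular parameters we also give a non-Hölder example with metric projections only, but we do not determine the threshold for that subclass.

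Our one-step estimates use the inequalities behind the composition rules for averaged and conically averaged mappings [10–12]. The representation of operator classes by discs of complex multipliers comes from the scaled relative graphs of Ryu, Hannah and Yin [13].

## 2. Preliminaries

The letter $K$ denotes positive constants that may change from line to line and do not depend on $n$ or $h$.

**Lemma 2.1** ([5]; see [1, Lemma 2.1]). *Let $F,\phi$ be as above. For each $x\in H$ there is exactly one $z=T_\lambda^{(F,\phi)}x\in C$ such that*
$$F(z,y)+\phi(y)-\phi(z)+\tfrac1\lambda\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $T_\lambda^{(F,\phi)}$ is firmly nonexpansive.*

For $\theta>0$, expansion of the squares gives
$$\|u'-(1-\theta)u\|\le\theta\|u\|\iff\|u'\|^2\le\|u\|^2-\frac{1-\theta}{\theta}\|u-u'\|^2,\tag{2.1}$$
and the cases of equality correspond. Set
$$\theta_1=\frac\mu{2\beta},\qquad\theta_2=\theta_4=\theta_5=\frac12,\qquad\theta_3=\frac\lambda{2\alpha},\qquad\theta_6=\frac1{1-k}.$$
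A difference $u$ of arguments and the corresponding difference $u'$ of values satisfy (2.1) with $\theta=\theta_1$ for $I-\mu B$, with $\theta_3$ for $I-\lambda A$, with $\frac12$ for the resolvents, and with $\theta_6$ for $S$. If $\sigma_j=\theta_j/(1-\theta_j)$, then $\sigma=\sigma_1+\sigma_2+\sigma_3$.

Put $j^-=j-1$ for $j\ne5$, and $5^-=3$. We call $u_0,\dots,u_6\in H$ a *chain* if
$$\|u_j-(1-\theta_j)u_{j^-}\|\le\theta_j\|u_{j^-}\|,\quad1\le j\le6.$$
Let $D_j=\{c\in\mathbf C:|c-(1-\theta_j)|\le\theta_j\}$ and
$$L_n=\max_{c_j\in D_j}\big|\beta_n+c_1c_2c_3(\gamma_nc_4+\delta_nc_5c_6)\big|.\tag{2.2}$$
For constant weights we write $L$ for $L_n$. Condition (C1) gives $\delta_n\le1-k$. Hence $\delta_n|c_6|\le1+k$ and $1\le L_n\le3$.

We repeatedly use the Cauchy–Schwarz inequality in the form
$$\sum_i a_i\|v_i\|^2\ge\Big(\sum_i a_i^{-1}\Big)^{-1}\Big\|\sum_i v_i\Big\|^2,\qquad a_i>0.\tag{2.3}$$

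**Lemma 2.2.** *For a chain, let $\bar u=\beta_nu_0+\gamma_nu_4+\delta_nu_6$. Then*

(i) $\|\bar u\|\le L_n\|u_0\|$;

(ii) $\|\bar u\|^2\le\|u_0\|^2+\delta_n(k-k_n)\|u_6-u_5\|^2$;

(iii) $\|\bar u\|^2\le\|u_0\|^2+(2+\sigma+\beta_n^{-1})\|u_4-u_5\|^2$.

*Proof.* Fix a unit vector $e$ and define $\pi(u)=\langle u,e\rangle+i\|u-\langle u,e\rangle e\|$. The map $\pi:H\to\mathbf C$ preserves norms and is nonexpansive. For real $a$, the number $\pi(au)$ is $a\pi(u)$ or its conjugate. Starting with $\xi_0=\pi(u_0)$, we can therefore choose successively $\xi_j\in\{\pi(u_j),\overline{\pi(u_j)}\}$ so that $\xi_j=c_j\xi_{j^-}$ with $c_j\in D_j$. Then
$$\langle\bar u,e\rangle=\mathrm{Re}(\beta_n\xi_0+\gamma_n\xi_4+\delta_n\xi_6)\le L_n\|u_0\|,$$
which proves (i).

The identity for the squared norm of a convex combination and (2.1) give
$$\|\bar u\|^2\le\|u_0\|^2-\mathcal E(u)+\delta_nk\|u_6-u_5\|^2,\tag{2.4}$$
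where
$$\begin{aligned}\mathcal E(u)={}&(1-\beta_n)\sum_{j=1}^3\frac{\|u_j-u_{j-1}\|^2}{\sigma_j}+\beta_n\|u_0-\bar u\|^2\\&+\gamma_n\big(\|u_4-u_3\|^2+\|u_4-\bar u\|^2\big)+\delta_n\big(\|u_5-u_3\|^2+\|u_6-\bar u\|^2\big).\end{aligned}$$
Equality holds in (2.4) if all six chain inequalities are equalities. By (2.3), the first line of $\mathcal E(u)$ is at least $g_n\|u_3-\bar u\|^2$. Two more applications of (2.3) yield
$$\mathcal E(u)\ge\delta_n\|u_5-u_3\|^2+\Big(g_n+\frac{\gamma_n}2\Big)\|u_3-\bar u\|^2+\delta_n\|\bar u-u_6\|^2\ge\delta_nk_n\|u_6-u_5\|^2.$$
This proves (ii).

Combining $g_n\|u_3-\bar u\|^2$ with $\gamma_n\|u_4-u_3\|^2$ instead, we obtain
$$\mathcal E(u)\ge\frac{\gamma_n(\gamma_n+2g_n)}{\gamma_n+g_n}\|u_4-\bar u\|^2+\delta_n\|\bar u-u_6\|^2.$$
So (2.3) and (C1) give
$$\mathcal E(u)+\frac{\gamma_n(\gamma_n+2g_n)}{g_n}\|u_5-u_4\|^2\ge\frac{\gamma_n\delta_n}{\gamma_n+\delta_n}\|u_6-u_5\|^2\ge\delta_nk\|u_6-u_5\|^2.$$
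Since $2\gamma_n+\gamma_n^2/g_n\le2+\sigma+\beta_n^{-1}$, (iii) follows. ∎

**Lemma 2.3.** *We have $L_n=1$ if and only if $k\le k_n$.*

*Proof.* Multipliers $c_j\in D_j$ define a chain in $\mathbf C$ by $u_0=1$ and $u_j=c_ju_{j^-}$. Thus $k\le k_n$ implies $L_n=1$ by Lemma 2.2(ii).

Let $k>k_n$, and put $b=g_n+\gamma_n/2$. Define real numbers by
$$a_3=0,\quad a_{j-1}-a_j=\frac{g_n\sigma_j}{1-\beta_n}\ \ (1\le j\le3),\quad a_4=\frac12,\quad a_5=-\frac b{\delta_n},\quad a_6=1+\frac b{\delta_n}.$$
Then $a_0=1-g_n/\beta_n$, $\bar a=1$, and
$$\mathcal E(a)=b(1+2b/\delta_n)=\delta_nk_n(a_6-a_5)^2.$$
Take $c_j=1-\theta_j+\theta_j\exp(is(a_j-a_{j^-})/\theta_j)\in\partial D_j$. The associated chain satisfies $u_j=1+is(a_j-a_0)+O(s^2)$, and (2.4) is an equality. Hence
$$|\bar u|^2=1+\delta_n(k-k_n)(a_6-a_5)^2s^2+O(s^3)>1$$
for small $s>0$. ∎

## 3. Stability Theorem

Write one step of (1.2) as $x_{n+1}=V_nx_n$. The following estimate allows errors in all steps as well as in the starting point.

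**Theorem 3.1.** *Assume (C1)–(C4), let the data be admissible, and put $\ell=\sup_nL_n$ and $P=\exp(2(1+\rho)\sum_n\alpha_n)$. Let $\{x_n\},\{x_n'\}\subset C$ satisfy*
$$x_{n+1}=V_nx_n,\qquad x_{n+1}'=V_nx_n'+e_n,\qquad\|x_0-x_0'\|+\sum_n\|e_n\|\le h.$$

(i) *If $k\le k_n$ for all $n$, then $\sup_n\|x_n-x_n'\|\le Ph$.*

(ii) *In all cases, $\sup_n\|x_n-x_n'\|\le K\omega_\ell(h)$, where $K$ depends only on the data and parameters.*

*In particular, $R$ is uniformly continuous in norm, with $\|R(x)-R(x')\|\le K\omega_\ell(\|x-x'\|)$. In case (i), $R$ is $P$-Lipschitz.*

*Proof.* Let $\Delta$ denote the difference between a quantity and its primed counterpart. Set $d_n=\|\Delta x_n\|$, $q_n=2(1+\rho)\alpha_n$, and
$$w_n=z_n-\lambda Az_n,\qquad v_n=T_\lambda^{(F,\phi)}w_n,\qquad\widetilde w_n=w_n+\alpha_n(Qx_n-w_n).$$
As $C$ is bounded, there is a constant $M$ with $\|Qx_n-w_n\|\le M$ for every choice of $x_n\in C$.

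**Step 1.** *Each step produces a chain with $u_0=\Delta x_n$ and*
$$d_{n+1}\le\|\bar u\|+q_nd_n+\|e_n\|,\qquad\|u_4-u_5\|\le\min\{d_n,4M\alpha_n\}.\tag{3.1}$$

Take $u_1=\Delta(x_n-\mu Bx_n)$, $u_2=\Delta z_n$, $u_3=\Delta w_n$ and $u_4=\Delta v_n$. By (2.1), there are linear operators $N_5,N_6$ such that
$$\|N_j-(1-\theta_j)I\|\le\theta_j,\qquad N_5\Delta\widetilde w_n=\Delta y_n,\qquad N_6\Delta y_n=\Delta(Sy_n).$$
Indeed, $N_j-(1-\theta_j)I$ can be taken of rank at most one. Complete the chain by $u_5=N_5u_3$ and $u_6=N_6u_5$.

The vector $f_n=\Delta\widetilde w_n-\Delta w_n$ has norm at most $\alpha_n\min\{(1+\rho)d_n,2M\}$, and
$$\Delta x_{n+1}=\bar u+\delta_nN_6N_5f_n-e_n.$$
Since $\|N_5\|\le1$ and $\delta_n\|N_6\|\le2$, the first estimate follows.

Both $u_4$ and $u_5$ lie in a ball of diameter $\|u_3\|\le d_n$. Moreover, $u_4-u_5=\Delta(v_n-y_n)+N_5f_n$ and $\|v_n-y_n\|\le M\alpha_n$. These facts give the second estimate.

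**Step 2.** *$d_n\le P\ell^nh$ for all $n$.*

Lemma 2.2(i) and (3.1) give $d_{n+1}\le\ell(1+q_n)d_n+\|e_n\|$, and the claim follows by induction. Together with Lemma 2.3, this proves (i).

**Step 3.** *$d_n\le K\omega_\ell(h)$ for all $n$.*

By Lemma 2.2(iii), (C3) and the preceding steps,
$$d_{n+1}\le(1+q_n)(d_n^2+b_n^2)^{1/2}+\|e_n\|,\qquad b_n=K\min\{\ell^nh,\alpha_n\}.$$
Induction and the triangle inequality in $\mathbf R^2$ yield
$$d_n\le\prod_{j<n}(1+q_j)\Big[d_0+\sum_{j<n}\|e_j\|+\Big(\sum_{j<n}b_j^2\Big)^{1/2}\Big]\le K\omega_\ell(h).$$
The bounds for $R$ follow from weak lower semicontinuity of the norm. Finally, $\omega_\ell(h)\to0$ as $h\to0$ by dominated convergence. ∎

**Remark 3.1.** A small change of the method restores Lipschitz dependence throughout (C1)–(C4). Replace the last line of (1.2) by
$$x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nSy_n,$$
so that $y_n$ is paired with $Sy_n$ as in [2]. The map $\gamma_nI+\delta_nS$ is $(\gamma_n+\delta_n)$-Lipschitz [1, (3.3)], so the new step is $(1+\rho\alpha_n)$-Lipschitz. From any index $N$ onward, the new sequence stays within $O(\sum_{n\ge N}\alpha_n)$ of an orbit of (1.2) with $\alpha_n\equiv0$. By Theorem 1.1, it therefore still converges weakly to a point of $\mathrm{Fix}(S)\cap\Xi$.

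## 4. Instability Theorems

Given multipliers $c_1,\dots,c_6$, write
$$c_*=c_1c_2c_3,\qquad\Lambda_n(c)=\beta_n+c_*(\gamma_nc_4+\delta_nc_6c).$$
We consider two cases:

- **(a)** the weights are constant, $k>k_*$, and $\ell$ is any number in $(1,L)$;
- **(b)** $k\ge\frac12$, the weights may vary, and $\ell>1$ is sufficiently close to $1$.

**Lemma 4.1.** *In either case there are nonzero $c_j\in\operatorname{int}D_j$ and $\nu>0$ such that, for all $n$,*
$$|\Lambda_n(c_5)|\ge\ell+\nu,\qquad|\Lambda_n(c)|\ge2\nu\quad\text{for }c\in[0,c_5]\cup[c_4,c_5].\tag{4.1}$$
*In case (a) we can also arrange that $\gamma_0+\delta_0c_6\ne0$.*

*Proof.* In case (a), the interior multipliers with $|\Lambda_0(c_5)|>\ell$ form a nonempty open set. Choose a point of this set at which the nonzero polynomials $c_j$, $\Lambda_0(0)$, $\Lambda_0(c_4)$ and $\gamma_0+\delta_0c_6$ do not vanish. The unique zero of the affine function $\Lambda_0$ differs from $0$ and $c_4$ and is independent of $c_5$. A small change of $c_5$ makes both segments avoid it.

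In case (b), $D_6$ contains the disc $|c+1|\le2$. Take
$$c_1=c_2=c_3=c_4=1,\qquad c_5=\tfrac12(1+e^{-2is}),\qquad c_6=2e^{is}-1.$$
Then $c_5c_6=1+is+O(s^3)$, so $|\Lambda_n(c_5)|^2=1+\delta_n^2s^2+O(s^3)$ uniformly in $n$. For small $s>0$, condition (C3) gives $\inf_n|\Lambda_n(c_5)|>1$, and $\mathrm{Re}\,\Lambda_n\ge\beta_n$ on both segments. It remains to move the multipliers slightly into the interiors of their discs. ∎

Let $Z$ be $\mathbf C$ or $\mathbf C\times\mathbf C^3$, regarded as a real Hilbert space. In the second case write $|\zeta|=\max\{|\zeta^0|,\|\zeta'\|\}$ for $\zeta=(\zeta^0,\zeta')$. In both cases $|\zeta|\le\|\zeta\|\le\sqrt2|\zeta|$.

For $\eta\in(0,1)$, put $\eta_0=\eta e^{-1/\eta}$ and
$$\chi(r)=\begin{cases}1,&0\le r\le\eta_0,\\ \eta\log(\eta/r),&\eta_0\le r\le\eta,\\0,&r\ge\eta.\end{cases}$$
Define $E(t,\zeta)=\chi(|\zeta|/t)\zeta$, where the factor $\chi$ is taken to be $0$ for $t\le0$. With the multipliers of Lemma 4.1, set
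$$C=[0,1]\times\{\zeta\in Z:|\zeta|\le1\}\times[0,1],$$
$$J(t,\zeta)=\big(t/2,\ c_4\zeta+(c_5-c_4)E(t,\zeta)\big),\qquad S(t,\zeta,\tau)=\big(t,\ c_6E(1,\zeta),\ \tau\big).$$

**Lemma 4.2.** *For small $\eta$, the map $2J-I$ is a contraction of $\mathbf R\times Z$, and $S$ is a $k$-strict pseudocontraction of $C$ into itself.*

*Proof.* The map $E$ is continuous, and locally Lipschitz away from the origin. We have $|r\chi'(r)|\le\eta$, and $\chi'=0$ for $r>\eta$. Hence, almost everywhere,
$$\|DE(t,\zeta)(\dot t,\dot\zeta)-\chi\,\dot\zeta\|\le\sqrt2\,\eta\,(\|\dot\zeta\|+\eta|\dot t|)\le2\eta\|(\dot t,\dot\zeta)\|.$$
The same calculation applies with $t=1$ fixed. Thus the Lipschitz constants of $2J-I$ and of $\zeta\mapsto k\zeta+(1-k)c_6E(1,\zeta)$ are at most
$$\max\{|2c_4-1|,|2c_5-1|\}+4\eta\qquad\text{and}\qquad\max\{k,|k+(1-k)c_6|\}+4\eta,$$
respectively. Both are less than $1$ for small $\eta$. So $kI+(1-k)S$ is nonexpansive, and $S$ is a $k$-strict pseudocontraction by (2.1). Also $S(C)\subset C$ when $\eta|c_6|\le1$. ∎

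We fix such an $\eta$ from now on.

**Theorem 4.1.** *In case (a) or (b), there are admissible data in $\mathbf R^4=\mathbf R\times\mathbf C\times\mathbf R$, with $\phi=\psi=0$ and $Q$ constant, that have the following property. For every nonincreasing summable sequence $\{\alpha_n\}\subset(0,1]$ there are $K,h_0>0$ such that*
$$\|R(0,h,0)-R(0,0,0)\|\ge K^{-1}\omega_\ell(h),\qquad0<h\le h_0.$$

*Proof.* Take $Z=\mathbf C$, and let $C,J,S$ be as above. The coordinate $t$ will separate the two arguments of the resolvent, $\zeta$ will grow, and $\tau$ will record that growth in the limit.

**Step 1.** *Construction of $A$ and $B$.*

For $r,\tau\ge0$, let $m(r,\tau)=r^2/(r+\tau)$, with $m(0,0)=0$. For $\varepsilon\in(0,1)$, define
$$\lambda A(t,\zeta,\tau)=(0,(1-c_3)\zeta,0),\qquad\mu B(t,\zeta,\tau)=\big(1,(1-c_1)\zeta,-\varepsilon m(|\zeta|,\tau)\big).$$
The map $A$ is $\alpha$-inverse strongly monotone because $c_3\in D_3$.

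To treat $B$, put $\vartheta=r/(r+\tau)$. Then $\partial_rm=2\vartheta-\vartheta^2$ and $\partial_\tau m=-\vartheta^2$. Given two points of $C$, integrate along the segment joining their images in the $(r,\tau)$ quadrant. This gives
$$\Delta m=a\,\Delta r-b\,\Delta\tau,\qquad0\le b\le1,\quad0\le a\le\min\{1,2\sqrt b\}.$$
With $X=|\Delta\zeta|\ge|\Delta r|$ and $Y=\sqrt b\,|\Delta\tau|$, we get
$$-\Delta m\,\Delta\tau\ge Y^2-2XY\ge\tfrac12Y^2-2X^2,\qquad|\Delta m|\le X+Y.$$
The number $\varsigma=\mathrm{Re}(1-c_1)-|1-c_1|^2/(2\theta_1)$ is positive, and
$$\langle\Delta(\mu B),\Delta x\rangle-\frac{\|\Delta(\mu B)\|^2}{2\theta_1}\ge\varsigma X^2+\varepsilon\Big(\frac{Y^2}2-2X^2\Big)-\frac{\varepsilon^2}{\theta_1}(X^2+Y^2).$$
Fix $\varepsilon$ so small that the right side is always nonnegative. Then $B$ is $\beta$-inverse strongly monotone.

**Step 2.** *Construction of $F$, $G$ and $Q$.*

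By Lemma 4.2, $J$ is a firmly nonexpansive homeomorphism of $\mathbf R\times Z$. Also $\mathrm{Re}(1/c_2)\ge1$. Hence
$$M_1(t,\zeta,\tau)=\big((J^{-1}-I)(t,\zeta),0\big),\qquad M_2(t,\zeta,\tau)=\big(0,(c_2^{-1}-1)\zeta,0\big)$$
are continuous and monotone. The bifunctions
$$F(x,y)=\lambda^{-1}\langle M_1x,y-x\rangle,\qquad G(x,y)=\mu^{-1}\langle M_2x,y-x\rangle$$
therefore satisfy all the required conditions. For $|\zeta|\le1$, substitution in Lemma 2.1 shows that
$$T_\mu^{(G,0)}(t,\zeta,\tau)=(P_{[0,1]}t,\ c_2\zeta,\ P_{[0,1]}\tau),$$
$$T_\lambda^{(F,0)}(t,\zeta,\tau)=(J(t,\zeta),\ P_{[0,1]}\tau)\qquad(0\le t\le1),$$
where $P_{[0,1]}$ is the projection onto $[0,1]$. Take $Q\equiv(1,0,0)$. Each point $(0,0,\tau)\in C$ belongs to $\mathrm{Fix}(S)\cap\Xi$, so the data are admissible.

**Step 3.** *For small $h$, the orbit $x_n=(t_n,\zeta_n,\tau_n)$ of $(0,h,0)$ satisfies*
$$r_n:=|\zeta_n|\ge K^{-1}\min\{\ell^nh,\alpha_n\}.\tag{4.2}$$

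The last two coordinates vanish along the orbit of the origin. So Theorem 3.1 gives $r_n\le\eta_0$ and $r_n+\tau_n\le1$ for all $n$, once $h$ is small. Consequently,
$$z_n-\lambda Az_n=\big(0,\ c_*\zeta_n,\ \tau_n+\varepsilon m(r_n,\tau_n)\big).$$
The two arguments of $T_\lambda^{(F,0)}$ in (1.2) thus have first coordinates $0$ and $\alpha_n$. It follows that
$$\zeta_{n+1}=\Lambda_n\big((1-\alpha_n)c_n'\big)\zeta_n,\tag{4.3}$$
where $c_n'\in[c_4,c_5]$, and $c_n'=c_5$ whenever $r_n\le\eta_0\alpha_n$.

Choose $n_0$ with $2\alpha_{n_0}\le\nu$. For small $h$ we have $r_n\le3^nh\le\eta_0\alpha_n$ for $n\le n_0$. By (4.1), $r_n\ge(2\nu)^nh$ for these indices.

Each $\Lambda_n$ is $2$-Lipschitz. So for $n\ge n_0$, (4.1) and (4.3) imply
$$r_{n+1}\ge\ell r_n\quad\text{if }r_n\le\eta_0\alpha_n,\qquad r_{n+1}\ge\nu\eta_0\alpha_n\quad\text{otherwise}.$$
Since $\{\alpha_n\}$ is nonincreasing, induction gives $r_n\ge\min\{\ell^{n-n_0}r_{n_0},\nu\eta_0\alpha_n\}$ for $n\ge n_0$. This proves (4.2).

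**Step 4.** *The last coordinate satisfies*
$$\lim_{n\to\infty}\tau_n\ge K^{-1}\Big(\sum_nr_n^2\Big)^{1/2}.\tag{4.4}$$

Put $\varepsilon'=\varepsilon\inf_n\gamma_n$, which is positive because $\gamma_n\ge k\delta_n$. From (1.2),
$$\begin{aligned}\tau_{n+1}&=(1-\delta_n\alpha_n)\tau_n+\big(\gamma_n+\delta_n(1-\alpha_n)\big)\varepsilon m(r_n,\tau_n)\\&\ge(1-\delta_n\alpha_n)\big(\tau_n+\varepsilon'm(r_n,\tau_n)\big).\end{aligned}$$
If $\tau\ge r$, then $2\tau m(r,\tau)\ge r^2$. If $\tau<r$, then $m(r,\tau)\ge r/2$. In both cases,
$$\tau_{n+1}^2\ge(1-\delta_n\alpha_n)^2\big(\tau_n^2+(\varepsilon'r_n/2)^2\big).$$
As $\prod_n(1-\delta_n\alpha_n)>0$, we obtain (4.4). Together with (4.2) and $r_0=h$, this proves the theorem. ∎

Theorem 4.1 concerns one starting point. We now show that Hölder continuity can fail at every point of an open set. The construction places a classical hyperbolic flow [14] inside the resolvent.

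**Theorem 4.2.** *Let the weights be constant, let $k>k_*$, and let $\alpha_n=(n+1)^{-p}$ with $p>1$. There are admissible data in $\mathbf R^{10}$ and a nonempty open set $O\subset C$ such that, for every $x\in O$,*
$$\liminf_{h\downarrow0}\ (\log(1/h))^{2p-1}\sup_{x'\in C,\ \|x'-x\|\le h}\|R(x')-R(x)\|>0.$$

*Proof.* **Step 1.** *An auxiliary flow.*

The matrix $\mathsf A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ has orthonormal eigenvectors $e_\pm$ with eigenvalues $e^{\pm\varkappa}$, where $\varkappa>0$. Let $\mathcal M$ be the compact $3$-manifold obtained from $\mathbf T^2\times[0,1]$ by identifying $(o,1)$ with $(\mathsf Ao,0)$. Its suspension flow moves the last coordinate at unit speed. The periodic points $o_0=(0,0)$ and $o_1=(\frac12,0)$ give disjoint closed orbits $\Gamma_0,\Gamma_1$.

Every smooth compact $3$-manifold embeds in $\mathbf R^6$ [15], so we may place $\mathcal M$ in the open unit ball of $\mathbf C^3$. Lift the flow to a tubular neighbourhood by parallel transport of normal vectors, and cut off its generator outside a smaller open tube $U$. We obtain a smooth flow $\Phi_s$ on $\mathbf C^3$ whose generator has compact support in the open unit ball. It preserves $U$ and commutes there with the projection $\varpi:U\to\mathcal M$. Choose a smooth real function $f$, also compactly supported in that ball, with $f=f\circ\varpi$ on $U$ and $f=j$ on $\Gamma_j$ for $j=0,1$.

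Fix $\xi\in U$. We claim that for all large $T$ there are $\xi_0,\xi_1\in U$ such that
$$\begin{aligned}\|\xi_j-\xi\|&\le Ke^{-\varkappa T},\\|f(\Phi_s\xi_j)-f(\Phi_s\xi)|&\le Ke^{-\varkappa(T-s)}&&(0\le s\le T),\\|f(\Phi_s\xi_j)-j|&\le Ke^{-\varkappa(s-T)}&&(s\ge T),\end{aligned}\tag{4.5}$$
with $K$ independent of $s$ and $T$.

To see this, write $\varpi\xi=(o,s_0)$ and $l=\lfloor T\rfloor$. Modulo $\mathbf Z^2$, we have $o_j-\mathsf A^lo=a_je_++b_je_-$ with $|a_j|,|b_j|\le1$. Put $\widetilde o_j=o+a_je^{-\varkappa l}e_+$. Then
$$\mathsf A^n\widetilde o_j-\mathsf A^no=a_je^{-\varkappa(l-n)}e_+,\qquad\mathsf A^{l+n}\widetilde o_j-\mathsf A^no_j=-b_je^{-\varkappa n}e_-.$$
Lifting $(\widetilde o_j,s_0)$ by a smooth local section of $\varpi$ through $\xi$ gives (4.5).

**Step 2.** *The data.*

Take $Z=\mathbf C\times\mathbf C^3$, and fix any $\ell\in(1,L)$ in case (a). For a small time step $d>0$ and $\|\zeta'\|<|\zeta^0|$, define
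$$\Psi\zeta=\zeta^0\big(1,\Phi_d(\zeta'/\zeta^0)\big),\qquad\widehat f(\zeta)=|\zeta^0|f(\zeta'/\zeta^0).$$
Elsewhere set $\Psi\zeta=\zeta$ and $\widehat f(\zeta)=0$. Both maps are positively homogeneous and smooth away from $0$, hence Lipschitz. Moreover, $\Psi(c\zeta)=c\Psi\zeta$ for $c\in\mathbf C$, $|\Psi\zeta|=|\zeta|$, and $\Psi-I$ has Lipschitz constant $O(d)$.

Put
$$\kappa=\frac{\beta_0}{c_*(\gamma_0+\delta_0c_6)},\qquad\widetilde J(t,\zeta)=J(t,\Psi\zeta)+\big(0,\kappa(\Psi\zeta-\zeta)\big).$$
Since
$$(2\widetilde J-I)(t,\zeta)=(2J-I)(t,\Psi\zeta)+\big(0,(1+2\kappa)(\Psi\zeta-\zeta)\big),$$
we can fix $d$ so that $2\widetilde J-I$ is a contraction. Use the data of Theorem 4.1 on this $Z$, with $\widetilde J$ in place of $J$, with $\varepsilon=0$, and with
$$Q(t,\zeta,\tau)=\big(1,\ c_*\zeta,\ \tau+\widehat f(\zeta)\big).$$
These data are admissible for the same reasons. The formula for $T_\lambda^{(F,0)}$ holds with $\widetilde J$ whenever $|\zeta|$ is small.

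**Step 3.** *A formula for the limit.*

Let $O$ consist of the interior points of $C$ that are sufficiently close to the origin and satisfy $\zeta^0\ne0$ and $\xi:=\zeta'/\zeta^0\in U$. By Theorem 3.1, $\zeta_n$ and $\tau_n$ stay small along orbits starting in $O$. The choice of $\kappa$ gives
$$\begin{aligned}\zeta_{n+1}&=\beta_0\zeta_n+c_*(\gamma_0c_4+\delta_0c_6c_n')\Psi\zeta_n+\kappa c_*(\gamma_0+\delta_0c_6)(\Psi\zeta_n-\zeta_n)=\Lambda_0(c_n')\Psi\zeta_n,\\ \tau_{n+1}&=\tau_n+\delta_0\alpha_n\widehat f(\zeta_n),\end{aligned}$$
where $c_n'=c_4+(c_5-c_4)\chi(|c_*|r_n/\alpha_n)$ and $r_n=|\zeta_n|=|\zeta_n^0|$. In particular, $\{r_n\}$ depends on $r_0$ but not on $\xi$. The last coordinate of the limit is
$$\widehat\tau(\xi)=\tau_0+\delta_0\sum_{n=0}^\infty\alpha_nr_nf(\Phi_{nd}\xi).\tag{4.6}$$

The induction used for (4.2) gives $r_n\ge K^{-1}\alpha_n$, with $K$ depending on $r_0$. For the reverse bound, (C1) implies $|\gamma_0+\delta_0c_6|\le\gamma_0+\delta_0$, so $|\Lambda_0(c_4)|<1$. Also $c_n'=c_4$ unless $|c_*|r_n<\eta\alpha_n$. Hence $r_{n+1}\le|\Lambda_0(c_4)|r_n+K\alpha_n$. Since $\alpha_{n+1}/\alpha_n\to1$, we get $r_n\le K\alpha_n$.

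**Step 4.** *Oscillation near $x\in O$.*

Apply (4.5) with $T=Nd$. Change only the component $\zeta'$ of $x$, replacing it by $\zeta^0\xi_0$ or $\zeta^0\xi_1$. For large $N$, both new points lie in $O$ and within $Ke^{-\varkappa dN}$ of $x$. By (4.5) and (4.6),
$$\widehat\tau(\xi_1)-\widehat\tau(\xi_0)\ge K^{-1}\sum_{n\ge N}\alpha_n^2-K\sum_{n\ge0}\alpha_n^2e^{-\varkappa d|n-N|}\ge K^{-1}N^{1-2p}-KN^{-2p}.$$
At least one of the two limits differs from $R(x)$ by half this amount. Taking the least $N$ with $Ke^{-\varkappa dN}\le h$ completes the proof. ∎

**Example 4.1.** Hölder continuity can already fail for variational inequalities on a polytope in $\mathbf R^3$. Let $F=G=0$, $\phi=\psi=0$, $\lambda=\alpha$, $\mu=\beta$, and
$$k=\tfrac12,\qquad\beta_n=\tfrac1{10},\qquad\gamma_n=\delta_n=\tfrac9{20},\qquad\alpha_n=(n+1)^{-p},\quad p>1.$$
On $C=\{(t,\zeta,\tau)\in\mathbf R^3:3|\zeta|\le t\le1,\ 0\le\tau\le1\}$, take $Q\equiv(1,0,0)$ and
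$$\lambda Ax=(t,0,0),\qquad\mu Bx=\big(0,\zeta/10,-\varepsilon m(|\zeta|,\tau)\big),\qquad Sx=\big(t/2,P_{[-t/6,t/6]}(-3\zeta),\tau\big).$$
The map $S$ is continuous and piecewise linear, preserves $C$, and every Jacobian of $(I+S)/2$ has norm at most $1$. Step 1 of Theorem 4.1 applies to $B$, and the origin is a common solution. So the data are admissible for small $\varepsilon$.

The projection of $(0,\zeta,\tau)$ onto $C$ has second coordinate $\zeta/10$ for $|\zeta|\le1$. Hence, as long as $|\zeta_n|\le\alpha_n/18$,
$$\zeta_{n+1}=(-1.0745+1.215\,\alpha_n)\zeta_n.$$
These factors never vanish, and their moduli tend to $1.0745$. The orbit of $(\frac12,h,0)$ therefore reaches $|\zeta_N|>\alpha_N/18$ at some $N=O(\log(1/h))$. Estimate (4.4) is unchanged, so for small $h$,
$$\|R(\tfrac12,h,0)-R(\tfrac12,0,0)\|\ge K^{-1}(\log(1/h))^{-p}.$$

We finish by combining the upper and lower bounds.

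**Corollary 4.1.** *Assume (C1)–(C4), with constant weights and positive nonincreasing $\{\alpha_n\}$. Then $R$ is Lipschitz for all admissible data if and only if $k\le k_*$. When $k>k_*$, the following hold.*

(i) *If $\alpha_n=(n+1)^{-p}$, $p>1$, the modulus of continuity of $R$ is $O((\log(1/h))^{1/2-p})$ for all admissible data. It has exactly this order for some data in $\mathbf R^4$.*

(ii) *If $\alpha_n=a^n$, $0<a<1$, the largest Hölder exponent valid for all admissible data is*
$$\frac{\log(1/a)}{\log(L/a)}.$$

(iii) *The map $R$ is Hölder continuous for all admissible data if and only if $\limsup_n\alpha_n^{1/n}<1$.*

*Proof.* For $\ell>1$, we have $\omega_\ell(h)/h\ge\ell^n$ whenever $h\le\ell^{-n}\alpha_n$. The first assertion thus follows from Theorems 3.1 and 4.1.

Let $N$ be the first index with $\ell^Nh\ge\alpha_N$. For the sequences in (i) and (ii), $\omega_\ell(h)^2$ has the order of $\sum_{n\ge N}\alpha_n^2$. In (i), $N\sim\log(1/h)/\log\ell$, which gives the stated order for every $\ell>1$. In (ii), $N=\log(1/h)/\log(\ell/a)+O(1)$, so $\omega_\ell(h)$ has order $h^{\log(1/a)/\log(\ell/a)}$. Theorem 3.1 applies with $\ell=L$, and Theorem 4.1 with every $\ell\in(1,L)$.

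In (iii), sufficiency follows from the same calculation, since $\alpha_n\le Ka^n$ for some $a<1$. Conversely, $\omega_\ell(\ell^{-n})\ge\alpha_n$. If the map in Theorem 4.1 has Hölder exponent $\vartheta>0$, then $\alpha_n\le K\ell^{-\vartheta n}$ for large $n$. ∎

**Corollary 4.2.** *Let $k\ge\frac12$ and assume (C1)–(C4), with possibly variable weights and positive nonincreasing $\{\alpha_n\}$. Then $R$ fails to be Lipschitz for some admissible data in $\mathbf R^4$, and assertions (i) and (iii) of Corollary 4.1 hold.*

*Proof.* Repeat the preceding argument, using case (b) of Theorem 4.1 and the bound $\sup_nL_n\le3$. ∎

## References

1. L. C. Ceng and A. Petruşel, Relaxed extragradient-like method for general system of generalized mixed equilibria and fixed point problem, *Taiwanese J. Math.*, **16** (2012), 445–478.
2. L. C. Ceng and J. C. Yao, A relaxed extragradient-like method for a generalized mixed equilibrium problem, a general system of generalized equilibria and a fixed point problem, *Nonlinear Anal.*, **72** (2010), 1922–1937.
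3. L. C. Ceng, C. Y. Wang and J. C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, *Math. Methods Oper. Res.*, **67** (2008), 375–390.
4. Y. Yao, Y. C. Liou and S. M. Kang, Approach to common elements of variational inequality problems and fixed point problems via a relaxed extragradient method, *Comput. Math. Appl.*, **59** (2010), 3472–3480.
5. L. C. Ceng and J. C. Yao, A hybrid iterative scheme for mixed equilibrium problems and fixed point problems, *J. Comput. Appl. Math.*, **214** (2008), 186–201.
6. P. L. Combettes, Quasi-Fejérian analysis of some optimization algorithms, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, Amsterdam, 2001, 115–152.
7. D. Butnariu, S. Reich and A. J. Zaslavski, Stable convergence theorems for infinite products and powers of nonexpansive mappings, *Numer. Funct. Anal. Optim.*, **29** (2008), 304–323.
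8. A. Attia and T. Koren, Algorithmic instabilities of accelerated gradient descent, *Adv. Neural Inf. Process. Syst.*, **34** (2021).
9. J. Bolte, E. Pauwels and S. Vaiter, Automatic differentiation of nonsmooth iterative algorithms, *Adv. Neural Inf. Process. Syst.*, **35** (2022).
10. P. L. Combettes and I. Yamada, Compositions and convex combinations of averaged nonexpansive operators, *J. Math. Anal. Appl.*, **425** (2015), 55–70.
11. S. Bartz, M. N. Dao and H. M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, arXiv:1910.14185.
12. P. Giselsson and W. M. Moursi, On compositions of special cases of Lipschitz continuous operators, arXiv:1912.13165.
13. E. K. Ryu, R. Hannah and W. Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, *Math. Program.*, **194** (2022), 569–619.
14. A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, Cambridge, 1995.
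15. H. Whitney, The self-intersections of a smooth $n$-manifold in $2n$-space, *Ann. of Math.*, **45** (1944), 220–246.
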